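# The Refined Calculus of Inductive Constructions: Parametricity and Propositional Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which propositional axioms hold in some consistent extension of the Refined Calculus of Inductive Constructions that contains proof irrelevance and keeps the abstraction theorem. They are exactly the theorems of Cheq, the logic of chequered sets. We extend this characterization to any set of arities, and show that the question is undecidable whenever this set contains an arity greater than one.

## I. Introduction

Users of Coq often extend the Calculus of Inductive Constructions (CIC) with axioms. In the refinement $\mathsf{CIC}_{\mathsf{ref}}$ of Keller and Lasson [1], [2], they also get Reynolds' abstraction theorem [3], in the syntactic form of Bernardy *et al.* [4], with relations over proofs and programs valued in $\mathtt{Prop}$.

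These two features interact. An axiom has no body to translate, so the abstraction theorem needs a witness that the axiom is related to itself. Keller and Lasson show that proof irrelevance supplies its own witness, whereas excluded middle cannot have one [2, §5.4]. In unclear cases, they leave it to the user to postulate a witness. But this postulate is a new axiom, which needs a witness in turn, and so on. Which axioms survive this process? Can two axioms survive separately and fail together?

In this paper, we answer both questions for propositional axioms, in theories that do not refute proof irrelevance. A formula survives if and only if it is valid on the poset of faces of every finite-dimensional cube, and all such formulas can be assumed together. They form the logic Cheq, which arose in the study of chequered subsets of Euclidean spaces [5], [6]. For relations of other arities, cubes are replaced by products of wider forks.

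Conflicts between parametricity and particular classical principles are well known [2], [7], [8]. It is also known that iterating parametricity produces cubical structures [9], [10]. To our knowledge, the surviving axioms had not been characterized, nor related to Cheq.

Xiao [11] recently derived the undecidability of Cheq from that of Medvedev's logic [12], [13]. We prove a stronger statement, without using these results: every set of formulas between Cheq and the logic of *all* finite products of finite forks is $\Pi^0_1$-hard, already for formulas whose variables occur only under negations. This settles the decision problem for every set of arities.

## II. $\mathsf{CIC}_{\mathsf{ref}}$ with Axioms

We write $\vdash$ for derivability in $\mathsf{CIC}_{\mathsf{ref}}$ with strong elimination restricted to small inductive definitions (this is $\vdash_*$ in [1]). Equality and the connectives $\bot,\wedge,\vee$ are the usual inductive definitions in $\mathtt{Prop}$. *Proof irrelevance* is the proposition
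$$\mathsf{PI}=\forall (X:\mathtt{Prop})(a\,b:X).\ a=b .$$

The translation of arity $k\ge1$ replaces a declaration $x:A$ by copies $x^i:A^i$, for $1\le i\le k$, and a witness $x_R:⟦A⟧\,\vec x$. Here $A^i$ is $A$ with each variable replaced by its $i$-th copy. We only need to unfold the following clauses:
$$\begin{aligned}
⟦\mathtt{Prop}⟧\,\vec P&\equiv P^1\to\dots\to P^k\to\mathtt{Prop}\\
⟦x⟧&= x_R\\
⟦A\,B⟧&=⟦A⟧\,B^1\cdots B^k\,⟦B⟧\\
⟦\forall x:A.B⟧\,\vec f&\equiv\forall\vec x\,(x_R:⟦A⟧\,\vec x).\ ⟦B⟧\,(f^1x^1)\cdots(f^kx^k).
\end{aligned}$$
An inductive definition $I$ with constructors $c:C$ yields an inductive definition $⟦I⟧$ with constructors $⟦c⟧:⟦C⟧\,c\cdots c$. We write $⟦\cdot⟧_k$ when the arity matters.

**Theorem 1 (Abstraction theorem [1], [2]).** *If $\Gamma\vdash t:B$, then $⟦\Gamma⟧\vdash t^i:B^i$ for each $i$, and $⟦\Gamma⟧\vdash⟦t⟧:⟦B⟧\,t^1\cdots t^k$.*

Keller and Lasson state this for $k=2$. As in [4], the proof does not depend on the number of copies, and we use the theorem at every arity. Our results on the binary translation need only the published statement.

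We also use the consistency of $\mathsf{PI}$ together with excluded middle. It follows from the embedding of $\mathsf{CIC}_{\mathsf{ref}}$ into CIC [1] and the set-theoretic model of CIC, which assumes countably many inaccessible cardinals [14].

A *theory* $T$ is a set of closed propositions, called its axioms. We write $T\vdash A$ if $A$ is inhabited in a context listing finitely many axioms of $T$. From now on, $K$ is a nonempty set of arities.

**Definition 1 (Parametric theory).** For a closed proposition $A$, let
$$\mathsf{Par}_k(A)=\forall h:A.\ ⟦A⟧_k\,h\cdots h .$$
A theory $T$ is *$K$-parametric* if $T\vdash\mathsf{Par}_k(A)$ for all $A\in T$ and $k\in K$.

For a single axiom and $K=\{2\}$, this is the notion of *provably parametric* axiom from [2]. The next lemma shows that such theories keep their free theorems. It is essentially contained in [2, §5.4].

**Lemma 1.**

1. *$\mathsf{PI}\vdash\mathsf{Par}_k(\mathsf{PI})$ for every $k$.*
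2. *Let $T$ be $K$-parametric and $k\in K$. If a term $t$ built from axioms of $T$ has a closed type $B$, then $⟦B⟧_k\,t\cdots t$ has an inhabitant built from axioms of $T$.*
3. *If moreover $\mathsf{PI}\in T$, then $T\vdash A$ implies $T\vdash\mathsf{Par}_k(A)$ for every closed proposition $A$.*

*Proof.* For (1), we must prove $⟦{=}⟧\,\vec X\,X_R\,\vec a\,a_R\,\vec b\,b_R\,\vec e$, where $e^i:a^i=b^i$. Generalize over $b_R$ and $\vec e$, and use $\mathsf{PI}$ to replace each $b^i$ by $a^i$. Since $X_R\,\vec a$ is a proposition, we may then replace $b_R$ by $a_R$. Finally, replace each $e^i$ by $\mathtt{refl}$. The constructor $⟦\mathtt{refl}⟧$ proves the resulting goal.

For (2), apply Theorem 1. For each axiom $h:A$ in the context, substitute $h$ for all its copies, and substitute for $h_R$ the proof of $\mathsf{Par}_k(A)$ applied to $h$.

For (3), take a proof $t$ of $A$ and apply (2). By $\mathsf{PI}$, every proof of $A$ is equal to $t$. ∎

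*Formulas* are built from variables with $\bot,\wedge,\vee,\to$. The *propositional axiom* associated with a formula $\varphi(p_1,\dots,p_m)$ is
$$\mathsf{Ax}(\varphi)=\forall p_1\dots p_m:\mathtt{Prop}.\ \varphi .$$
If $\varphi$ is a classical tautology, then $\mathsf{Ax}(\varphi)$ follows from excluded middle. Otherwise, it is refuted by instantiating the variables with $\bot$ and $\neg\bot$.

**Definition 2 (Compatible formula).** A formula $\varphi$ is *$K$-compatible* if $\mathsf{Ax}(\varphi)$ is provable in some $K$-parametric theory that does not refute $\mathsf{PI}$.

The other axioms of this theory are arbitrary closed propositions. By Lemma 1(1), we get the same notion if we ask for a consistent $K$-parametric theory containing $\mathsf{PI}$.

## III. Parametricity

Under $\mathsf{PI}$, a relation between proofs carries a single truth value. The translation of a propositional axiom can therefore be written as a propositional axiom.

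**Definition 3 (Propositional translation).** Fix $k$. For each variable $p$, take variables $p^0,p^1,\dots,p^k$, and define
$$\begin{aligned}
p^\sharp&=p^0\wedge p^1\wedge\dots\wedge p^k\\
\bot^\sharp&=\bot\\
(\varphi\wedge\psi)^\sharp&=\varphi^\sharp\wedge\psi^\sharp\\
(\varphi\vee\psi)^\sharp&=\varphi^\sharp\vee\psi^\sharp\\
(\varphi\to\psi)^\sharp&=(\varphi^\sharp\to\psi^\sharp)\wedge\textstyle\bigwedge_{i=1}^k(\varphi^i\to\psi^i).
\end{aligned}$$
We write $\sharp_k\varphi$ for $\varphi^\sharp$ when the arity matters.

These are the familiar clauses for gluing a root under $k$ models. The following formulas are intuitionistically provable, the first by induction on $\varphi$ and the second as a consequence of the first:
$$\varphi^\sharp\to\varphi^i\quad(1\le i\le k),\qquad\qquad(\neg\varphi)^\sharp\leftrightarrow\textstyle\bigwedge_{i=1}^k\neg\varphi^i .\tag{1}$$

**Lemma 2.** $\mathsf{PI}\vdash\ \mathsf{Ax}(\sharp_k\varphi)\leftrightarrow\big(\mathsf{Ax}(\varphi)\wedge\mathsf{Par}_k(\mathsf{Ax}(\varphi))\big)$.

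*Proof.* We reason inside the calculus. For each variable $p$, suppose we are given propositions $p^0,\dots,p^k$ and a relation $p_R:p^1\to\dots\to p^k\to\mathtt{Prop}$. For a formula $\psi$, put
$$E(\psi)=\exists(a^1:\psi^1)\dots(a^k:\psi^k).\ ⟦\psi⟧\,\vec a .$$
By $\mathsf{PI}$,
$$E(\psi)\to\forall\vec a.\ ⟦\psi⟧\,\vec a .\tag{2}$$
We claim that if $E(p)\leftrightarrow p^\sharp$ for each variable $p$, then $E(\psi)\leftrightarrow\psi^\sharp$ for each formula $\psi$. The proof is by induction on $\psi$.

- $E(\bot)$ provides $a^1:\bot$, so it is equivalent to $\bot$.
- The only constructor of $⟦\wedge⟧$ takes a related tuple for each conjunct. This constructor and case analysis give $E(\psi\wedge\chi)\leftrightarrow E(\psi)\wedge E(\chi)$.
- Each of the two constructors of $⟦\vee⟧$ takes a related tuple for one disjunct. In the same way, $E(\psi\vee\chi)\leftrightarrow E(\psi)\vee E(\chi)$.
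- A proof of $E(\psi\to\chi)$ provides functions $f^i:\psi^i\to\chi^i$ that preserve related tuples, and hence also $E(\psi)\to E(\chi)$. Conversely, assume $E(\psi)\to E(\chi)$ and take any functions $f^i:\psi^i\to\chi^i$. From $⟦\psi⟧\,\vec a$ we get $E(\chi)$, and then $⟦\chi⟧\,(f^1a^1)\cdots(f^ka^k)$ by (2). So the $f^i$ are related.

This proves the claim.

Now assume $h:\mathsf{Ax}(\varphi)$ and $\mathsf{Par}_k(\mathsf{Ax}(\varphi))$. Given $p^0,\dots,p^k$, take $p_R=\lambda\vec a.\,p^0$, so that $E(p)\leftrightarrow p^\sharp$. Instantiating the proof of $⟦\mathsf{Ax}(\varphi)⟧\,h\cdots h$ with these data gives $E(\varphi)$, and hence $\varphi^\sharp$.

Conversely, assume $\mathsf{Ax}(\varphi^\sharp)$. Then $\mathsf{Ax}(\varphi)$ holds by (1). Given $p^1,\dots,p^k$ and $p_R$, take $p^0=E(p)$, so that again $E(p)\leftrightarrow p^\sharp$. The assumption gives $\varphi^\sharp$, and hence $E(\varphi)$. By (2), $⟦\varphi⟧$ relates all tuples of proofs, in particular the instances of any $h:\mathsf{Ax}(\varphi)$. This proves $\mathsf{Par}_k(\mathsf{Ax}(\varphi))$. ∎

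We now describe the translation in Kripke semantics. For a poset $W$, we write $W\models\varphi$ if every point of $W$ forces $\varphi$ under every monotone valuation.

**Definition 4 (Forks and boxes).** The *fork* $F_k$ is the poset $\{*,1,\dots,k\}$ in which $*$ lies below $k$ incomparable points. A *box* is a product $F_{k_1}\times\dots\times F_{k_n}$ with $n\ge0$, ordered componentwise. It is a *$K$-box* if every $k_j$ belongs to $K$. We write $L_K$ for the set of formulas valid on all $K$-boxes, and $L_\omega$ for the set of formulas valid on all boxes.

The box $F_2^n$ is the poset of nonempty faces of the $n$-cube under reverse inclusion. By definition, Cheq is $L_{\{2\}}$ [6].

**Lemma 3.** *$W\models\sharp_k\varphi$ if and only if $W\times F_k\models\varphi$.*

*Proof.* Given a valuation on $W$, let $(w,i)$ force $p$ when $w$ forces $p^i$, and let $(w,*)$ force $p$ when $w$ forces $p^\sharp$. This defines a monotone valuation on $W\times F_k$. Every monotone valuation arises in this way: read $p^i$ on $W\times\{i\}$ and $p^0$ on $W\times\{*\}$. By induction on $\psi$,
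$$(w,i)\Vdash\psi\iff w\Vdash\psi^i,\qquad\qquad(w,*)\Vdash\psi\iff w\Vdash\psi^\sharp .$$
The only case to check is implication at $(w,*)$. The points above it are the $(w',*)$ and the $(w',i)$ with $w'\ge w$. They account for the $k+1$ conjuncts in Definition 3. Finally, $\varphi$ is forced everywhere if and only if it is forced at every $(w,*)$. ∎

**Theorem 2 (Characterization).** *A formula is $K$-compatible if and only if it belongs to $L_K$. Moreover, the theory*
$$T_K=\{\mathsf{PI}\}\cup\{\mathsf{Ax}(\varphi)\mid\varphi\in L_K\}$$
*is consistent and $K$-parametric. In particular, the $\{2\}$-compatible formulas are exactly those of Cheq.*

*Proof.* Let $\varphi\in L_K$ and $k\in K$. If $W$ is a $K$-box, so is $W\times F_k$. Hence $\sharp_k\varphi\in L_K$ by Lemma 3, and $T_K\vdash\mathsf{Par}_k(\mathsf{Ax}(\varphi))$ by Lemma 2. With Lemma 1(1), this shows that $T_K$ is $K$-parametric. The formulas of $L_K$ are valid on the one-point box, so they are tautologies. Thus $T_K$ follows from $\mathsf{PI}$ and excluded middle, and is consistent.

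Conversely, let $T$ be a consistent $K$-parametric theory that contains $\mathsf{PI}$ and proves $\mathsf{Ax}(\varphi)$. By Lemma 1(3) and Lemma 2, the set of formulas $\psi$ such that $T\vdash\mathsf{Ax}(\psi)$ is closed under $\sharp_k$ for every $k\in K$. By consistency, this set contains only tautologies. So for all $k_1,\dots,k_n\in K$, the formula $\sharp_{k_1}\cdots\sharp_{k_n}\varphi$ is valid on the one-point poset. Applying Lemma 3 $n$ times gives $F_{k_1}\times\dots\times F_{k_n}\models\varphi$. ∎

For $j\le k$, merging maximal points gives a p-morphism from $F_k$ onto $F_j$. Products of such maps are surjective p-morphisms, so they preserve validity. Hence $L_K=L_{\{\max K\}}$ when $K$ is finite, and $L_K=L_\omega$ when $K$ is infinite.

The logic $L_{\{1\}}$ of finite Boolean lattices is known to be the logic of weak excluded middle [15], which is decidable. We now show that this is the only decidable case.

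## IV. Undecidability

**Theorem 3 (Undecidability).** *From a finite set $\tau$ of Wang tiles, one can compute a formula $\varphi_\tau$ whose variables occur only under negations, such that:*

1. *if $\tau$ tiles the plane periodically, then $\varphi_\tau\notin\mathrm{Cheq}$;*
2. *otherwise, $\varphi_\tau\in L_\omega$.*

*Consequently, every set $X$ with $L_\omega\subseteq X\subseteq\mathrm{Cheq}$ is $\Pi^0_1$-hard, and $K$-compatibility is $\Pi^0_1$-complete for every $K\ne\{1\}$.*

Here a periodic tiling has both a horizontal and a vertical period. The existence of such a tiling is a $\Sigma^0_1$-complete problem [16]. By contrast with Theorem 3, Medvedev's logic is decidable on formulas whose variables occur only under negations, since it agrees there with inquisitive logic [17].

We call the points of a box its *faces*. A coordinate is *free* in a face if its value is $*$, and *fixed* otherwise. A *vertex* has no free coordinate, and a *line of direction $j$* has $j$ as its only free coordinate. The vertices of a face are the vertices above it. A Boolean function on vertices *depends on* $j$ if it is nonconstant on some line of direction $j$. Changing one coordinate at a time shows that the function is determined by the coordinates on which it depends.

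Under a valuation, each formula $\alpha$ defines a Boolean function on vertices. A face forces $\neg\alpha$ exactly when $\alpha$ is false at all its vertices. It therefore forces
$$\delta\alpha=\neg\alpha\vee\neg\neg\alpha$$
exactly when $\alpha$ is constant on its vertices.

We will treat blocks of coordinates as first-order variables, as is usual for products of modal logics [18]. The difficulty is that a formula cannot name coordinates, and that neither their number nor the size of the forks is bounded. The following lemma lets us recover disjoint blocks anyway.

**Lemma 4 (Separation).** *Let $a$ and $b$ be Boolean functions on the vertices of a box. Suppose that:*

- *(i) on each line, at least one of them is constant;*
- *(ii) on each face where neither is constant, the pair $(a,b)$ takes all four values.*

*Then there is no coordinate on which both depend.*

*Proof.* We use induction on the number $n$ of coordinates. The faces above a given face form a box, which inherits (i) and (ii). Suppose that both functions depend on coordinate $1$. Then $n\ge2$ by (i). Choose lines $y$ and $z$ of direction $1$ such that $a$ is nonconstant on $y$ and $b$ is nonconstant on $z$.

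The function $a$ is constant on every line of direction $1$ that agrees with $z$ at some coordinate $j\ge2$. Otherwise, both functions would depend on coordinate $1$ within the face that fixes only $j$, with value $z_j$. This would contradict the induction hypothesis.

Let $Y$ be the face that fixes only coordinate $2$, with value $y_2$. Within $Y$, the function $a$ depends on coordinate $1$, because of $y$. It also depends on each $j\ge3$. Indeed, replacing $y_j$ by $z_j$ turns $y$ into a line of $Y$ on which $a$ is constant, so this replacement changes some value of $a$. By the induction hypothesis, $b$ depends on no coordinate within $Y$. It thus has a constant value $\beta$ on $Y$.

Symmetrically, $a$ has a constant value $\alpha$ on the face $Z$ that fixes only coordinate $2$, with value $z_2$.

By (ii), applied to the whole box, some vertex $w$ satisfies $a(w)\ne\alpha$ and $b(w)\ne\beta$. The line of direction $2$ through $w$ has a vertex in $Y$ and a vertex in $Z$. Neither function is constant on this line, which contradicts (i). ∎

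We use four *block names* $c_0,c_1,r_0,r_1$, standing for even columns, odd columns, even rows and odd rows. We put $\overline{c_i}=c_{1-i}$ and $\overline{r_j}=r_{1-j}$. Each name $s$ has four variables $a_s,u_s,v_s,e_s$. Each tile $t\in\tau$ has four variables $t_{ij}$, with $i,j\in\{0,1\}$.

Informally, $a_s$ identifies the block $s$, and $e_s$ says that the position stored in $\bar s$ follows the one stored in $s$. The variables $u_s$ and $v_s$ mark two opposite corners of the block, a device also used in Xiao's reduction [11].

**Definition 5 (Tiling formula).** Let $H_\tau$ be the conjunction of the following formulas, for all names $s\ne s'$, all $i,j\in\{0,1\}$ and all $t,t'\in\tau$.

- **(H1)** $(\delta a_{s'}\to\delta a_s)\to\delta a_s$.
- **(H2)** $\neg(\ell\wedge\ell')\to\delta a_s\vee\delta a_{s'}$, for $\ell\in\{a_s,\neg a_s\}$ and $\ell'\in\{a_{s'},\neg a_{s'}\}$.
- **(H3)** $\delta a_s\to\delta u_s\wedge\delta v_s$, and $\delta a_s\wedge\delta a_{\bar s}\to\delta e_s$, and $\delta a_{c_i}\wedge\delta a_{r_j}\to\delta t_{ij}$.
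- **(H4)** $\neg e_s\to\neg u_{\bar s}\vee\neg v_{\bar s}$.
- **(H5)** $\neg\neg\bigvee_{t\in\tau}t_{ij}$.
- **(H6)** $\neg(e_{c_i}\wedge t_{ij}\wedge t'_{1-i,j})$ if $t'$ does not fit on the right of $t$, and $\neg(e_{r_j}\wedge t_{ij}\wedge t'_{i,1-j})$ if $t'$ does not fit above $t$.

We put $\varphi_\tau=H_\tau\to\bigvee_s(\neg u_s\vee\neg v_s)$.

*Proof of Theorem 3.* **From a tiling to a cube.** Let $f:\mathbb Z^2\to\tau$ be a tiling of period $2N$ in both directions, with $N\ge1$. Split the coordinates of $F_2^{4N}$ into four blocks $I_s$ of size $N$. At a vertex, let $n_s$ be the number of coordinates of $I_s$ with value $2$. Put $\pi_{c_i}=2n_{c_i}+i$ and $\pi_{r_j}=2n_{r_j}+j$. The variables are true only at vertices, as follows:

- $a_s$ when $n_s$ is odd, $u_s$ when $n_s=0$, and $v_s$ when $n_s=N$;
- $e_s$ when $\pi_{\bar s}\equiv\pi_s+1\pmod{2N}$;
- $t_{ij}$ when $f(\pi_{c_i},\pi_{r_j})=t$.

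A face forces $\delta a_s$ exactly when it fixes all of $I_s$. This gives (H3).

If a face does not force $\delta a_s$, fixing its free coordinates in $I_{s'}$ yields a face that forces $\delta a_{s'}$ but not $\delta a_s$. This gives (H1). On a face with free coordinates in both $I_s$ and $I_{s'}$, the two parities vary independently. This gives (H2).

A face that has a vertex satisfying $u_{\bar s}$ and a vertex satisfying $v_{\bar s}$ leaves all of $I_{\bar s}$ free. Within this face, we can give $\pi_{\bar s}$ any value of its parity modulo $2N$ without changing $\pi_s$. So some vertex of the face satisfies $e_s$, which gives (H4).

Finally, (H5) and (H6) hold because $f$ is a tiling. The root thus forces $H_\tau$. It forces no $\neg u_s$ and no $\neg v_s$, so $\varphi_\tau\notin\mathrm{Cheq}$.

**From a box to a tiling.** Suppose that some box refutes $\varphi_\tau$. After restricting to the faces above a suitable face, we may assume that $H_\tau$ is forced everywhere, and that each $u_s$ and each $v_s$ is true at some vertex.

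Let $s\ne s'$. If $a_s$ and $a_{s'}$ were both nonconstant on a line, this line would force $\delta a_{s'}\to\delta a_s$: the premise fails at the line itself, and the conclusion holds at its vertices. By (H1), the line would then force $\delta a_s$, a contradiction. So condition (i) of Lemma 4 holds for $a_s$ and $a_{s'}$, and (H2) gives condition (ii). Let $I_s$ be the set of coordinates on which $a_s$ depends. By the lemma, the four sets $I_s$ are pairwise disjoint.

Let $D_s$ be the finite nonempty set of ways to fix the coordinates of $I_s$. Every line whose direction is outside $I_s$ forces $\delta a_s$. Applying (H3) to lines therefore shows that:

- $u_s$ and $v_s$ are functions on $D_s$;
- $e_s$ is a function on $D_s\times D_{\bar s}$;
- $t_{ij}$ is a function on $D_{c_i}\times D_{r_j}$.

Given $d\in D_s$, take a face that extends $d$ and whose set of free coordinates is $I_{\bar s}$. It has a vertex satisfying $u_{\bar s}$ and a vertex satisfying $v_{\bar s}$. By (H4), it has a vertex satisfying $e_s$. Hence every $d\in D_s$ has a successor $d'\in D_{\bar s}$ with $e_s(d,d')$.

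Following successors in the finite set $D_{c_0}\sqcup D_{c_1}$, we reach a cycle, necessarily of even length. It gives a periodic sequence $(\gamma_m)_{m\in\mathbb Z}$ such that $\gamma_m\in D_{c_i}$ and $e_{c_i}(\gamma_m,\gamma_{m+1})$, where $i=m\bmod2$. The row blocks give a similar sequence $(\rho_n)_{n\in\mathbb Z}$.

Fix an order on $\tau$. Place at $(m,n)$ the least tile $t$ such that $t_{ij}(\gamma_m,\rho_n)$, where $i=m\bmod2$ and $j=n\bmod2$. Such a tile exists by (H5), and the placement is periodic in both directions. Since the blocks are disjoint, some vertex extends $\gamma_m$, $\gamma_{m+1}$ and $\rho_n$. Applying (H6) at this vertex shows that the tiles at $(m,n)$ and $(m+1,n)$ fit. The vertical case uses $\gamma_m$, $\rho_n$ and $\rho_{n+1}$ in the same way. So $\tau$ tiles the plane periodically.

**Complexity.** If $L_\omega\subseteq X\subseteq\mathrm{Cheq}$, then $\varphi_\tau\in X$ exactly when $\tau$ has no periodic tiling. So $X$ is $\Pi^0_1$-hard. This applies to $L_K$ when $K\neq\{1\}$. Moreover, $L_K$ is either $L_\omega$ or some $L_{\{k\}}$, so its complement can be enumerated by searching for finite countermodels. We conclude with Theorem 2. ∎

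## V. Applications

### A. Postulating witnesses

We can now say exactly when postulating binary witnesses leads to a contradiction. Given $\varphi$, define the successive *rounds*
$$R_0=\mathsf{Ax}(\varphi),\qquad R_{n+1}=R_n\wedge\mathsf{Par}_2(R_n).$$

**Corollary 1.** *The theory $\{\mathsf{PI},R_n\}$ is consistent if and only if $F_2^n\models\varphi$. The first inconsistent round, when there is one, is not bounded by any computable function of $\varphi$.*

*Proof.* If $\mathsf{PI}\vdash A\to B$, then $\mathsf{PI}\vdash A\wedge\mathsf{Par}_2(A)\to B\wedge\mathsf{Par}_2(B)$. Indeed, by Lemma 1 the proof of $A\to B$ maps related proofs to related proofs, and all proofs of $B$ are equal. By Lemma 2 and induction, we get $\mathsf{PI}\vdash R_n\leftrightarrow\mathsf{Ax}(\sharp_2^n\varphi)$. The right-hand side is consistent with $\mathsf{PI}$ exactly when $\sharp_2^n\varphi$ is a tautology. By Lemma 3, this means that $F_2^n\models\varphi$. A computable bound would decide Cheq, contradicting Theorem 3. ∎

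For instance, the Kreisel–Putnam axiom
$$(\neg p\to q\vee r)\to(\neg p\to q)\vee(\neg p\to r)$$
is valid on $F_2$, where the set of points forcing $\neg p$ is empty or has a least element. It fails on $F_2^2$, as Litak observed [6]: make $p$ true only at $(1,1)$, $q$ true above $(2,*)$, and $r$ true above $(*,2)$. In the presence of $\mathsf{PI}$, one may therefore consistently postulate this axiom and its witness, but the next round is inconsistent.

Even a compatible formula may need infinitely many propositional axioms to support it.

**Corollary 2.** *There is a formula $\varphi\in L_\omega$ such that $\mathsf{Ax}(\varphi)$ is not provable in any consistent $\{2\}$-parametric theory made of $\mathsf{PI}$ and finitely many propositional axioms.*

*Proof.* A theory of this shape is consistent exactly when its formulas are tautologies, and its parametricity is witnessed by finitely many derivations. So the set of formulas whose axiom is provable in some such consistent parametric theory is recursively enumerable. This set is contained in Cheq by Theorem 2. By Theorem 3, it cannot contain $L_\omega$. ∎

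### B. Scott's axiom

Some non-intuitionistic axioms need no support beyond $\mathsf{PI}$. Scott's axiom is
$$\sigma=\big((\neg\neg p\to p)\to p\vee\neg p\big)\to\neg p\vee\neg\neg p .$$
Litak showed that it belongs to Cheq [6]. We show that it also supplies its own witness.

**Theorem 4 (Scott's axiom).** *The theory $\{\mathsf{PI},\mathsf{Ax}(\sigma)\}$ is consistent and parametric at every arity. A formula $\varphi$ in the single variable $p$ is $\{2\}$-compatible if and only if $\sigma\to\varphi$ is intuitionistically provable.*

*Proof.* The theory is consistent because $\sigma$ is a tautology. By Lemmas 1 and 2, it remains to derive $\sigma^\sharp$ from the instances $\sigma^1,\dots,\sigma^k$. Let $S$ be the premise of $\sigma$. We assume $S^\sharp$ and prove $(\neg p)^\sharp\vee(\neg\neg p)^\sharp$.

By (1), each $S^i$ holds, and hence so does $\neg p^i\vee\neg\neg p^i$. If the same alternative holds for all $i$, we conclude by (1). Otherwise, we have $\neg p^j$ and $\neg\neg p^l$ for some $j$ and $l$, and we derive $\bot$. Since the goal is $\bot$, we may assume $\neg\neg p^i\to p^i$ for every $i$. As $\neg p^j$ refutes $(\neg\neg p)^\sharp$, we obtain $(\neg\neg p\to p)^\sharp$. Now $S^\sharp$ gives $p^\sharp\vee(\neg p)^\sharp$. The first case contradicts $\neg p^j$, and the second contradicts $\neg\neg p^l$.

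In particular, all consequences of $\sigma$ are compatible. For the converse, we use the Rieger–Nishimura model, in which a formula in $p$ is forced everywhere exactly when it is intuitionistically provable [19]. Its maximal points are $w_1$ and $w_2$, and $p$ holds only at $w_1$. The next points $w_3,w_4,w_5,w_6$ have the immediate successors
$$\{w_1\},\quad\{w_1,w_2\},\quad\{w_2,w_3\},\quad\{w_3,w_4\}$$
respectively, and all remaining points lie below $w_5$.

The formula $\sigma$ fails at $w_5$, so it can hold only in the submodel generated by $w_6$. This submodel is a p-morphic image of $F_2^2$ with $p$ true at exactly three vertices and nowhere else. The two lines joining vertices that satisfy $p$ go to $w_3$, the other two lines go to $w_4$, and the root goes to $w_6$. Hence, if $\varphi\in\mathrm{Cheq}$, then $\varphi$ is forced wherever $\sigma$ is. ∎

By Lemma 1, free theorems thus remain available for programs whose proofs use $\mathsf{PI}$ and Scott's axiom.

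### C. Separating arities

For $k\ge1$, take variables $q_0,\dots,q_k$. Put $\Delta=\bigwedge_j\delta q_j$ and
$$\beta_k=\Big(\bigwedge_{j<l}\neg(q_j\wedge q_l)\ \wedge\ \bigwedge_j(\neg q_j\to\Delta)\Big)\to\Delta .$$

**Theorem 5 (Arities).** *The theory $\{\mathsf{PI},\mathsf{Ax}(\beta_k)\}$ is consistent and $\{k\}$-parametric, but it refutes $\mathsf{Par}_{k+1}(\mathsf{Ax}(\beta_k))$. Hence the logics $L_{\{k\}}$ form a strictly decreasing chain, and all of them differ from $L_\omega$.*

*Proof.* The formula $\beta_k$ is a tautology. Let $G$ be its premise. As in Theorem 4, we assume $G^\sharp$ at arity $k$ and prove $\Delta^\sharp$. By (1) and the axiom, we have $\neg q_j^i\vee\neg\neg q_j^i$ for all $i$ and $j$, and we reason by cases. For each of the $k$ values of $i$, the first conjunct of $G^i$ allows $\neg\neg q_j^i$ for at most one $j$. So one of the $k+1$ values of $j$ satisfies $\neg q_j^i$ for every $i$. This gives $(\neg q_j)^\sharp$, and $G^\sharp$ then gives $\Delta^\sharp$.

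On $F_{k+1}$, make $q_j$ true only at the point $j+1$. The root forces $G$ but not $\Delta$. By Lemma 3, $\sharp_{k+1}\beta_k$ is not a tautology, and Lemma 2 gives the refutation. By Theorem 2, $\beta_k\in L_{\{k\}}\setminus L_{\{k+1\}}$. ∎

## VI. Conclusion

In the presence of proof irrelevance, one application of the parametricity translation to a propositional axiom amounts to multiplying Kripke frames by a fork. This identifies Cheq as the greatest propositional logic that $\mathsf{CIC}_{\mathsf{ref}}$ with $\mathsf{PI}$ can consistently assume while keeping its binary abstraction theorem. A tactic can detect every incompatible propositional axiom by searching through finite cubes, but no algorithm can recognize exactly the compatible ones.

Our characterization does not cover theories that refute proof irrelevance, where (2) is unavailable. We also leave open whether one can decide if a given propositional axiom, like Scott's, supplies its own witness.
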